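\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exc}{\mathcal{N}}

\title{The optimal stopping barriers of time-homogeneous diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Auria and Ferriero asked whether every decreasing curve is the optimal stopping barrier of some process, and built one whose time-dependent coefficients are read off the curve. We answer the question for time-homogeneous diffusions. The gain of an investment is settled at the known value $0$ at time $1$. Its drift and the discount rate are given, and make waiting strictly costly at every level $x\geq0$. Its volatility $\sigma$ is an unknown function of the level, with $1/\sigma^2$ locally integrable. This includes the American put with dividend rate below the interest rate.

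We prove that a curve $\gamma$ in the state space, with $\gamma(1)=0$, is the optimal barrier for some volatility if and only if it is strictly decreasing, $\gamma$ and its inverse are absolutely continuous, and $\int_0^1dt/\gamma(t)<\infty$. The volatility can be prescribed outside the range of the curve. Moreover, the barrier and the volatility on an arbitrarily short interval $(0,\eps)$ determine the volatility at almost every level below $\gamma(0)$.
\end{abstract}

\section{Introduction}

This paper determines which curves occur as the optimal liquidation barrier of a time-homogeneous diffusion. The process $\{X_t\}$ stands for the gain of an investment whose value at the final time $t=1$ is known in advance and normalized to $0$.

The classical example with a known final value is the Brownian bridge, which should be stopped when it reaches $\beta_*\sqrt{1-t}$, with $\beta_*\approx0.84$ (see \cite{S69}, \cite{EW09}). D'Auria and Ferriero \cite{DF19} asked which other processes have a barrier of this shape, and whether any decreasing curve is the barrier of some process. They found a one-parameter family of bridges with square-root barriers. Their other barriers come from running these bridges on a deterministic clock. The curve is thus written into the coefficients, and it remains to find out which shapes can be produced by dynamics that do not depend on time.

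We therefore consider
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t .$$
Such a process is not pinned, so the final value is imposed by settlement: a position still open at time $1$ pays $0$. The locally Lipschitz drift $\mu$ and the discount rate $\rho\geq0$ are given, with $\rho x-\mu(x)>0$ for $x\geq0$. The volatility is any positive measurable function such that $1/\sigma^2$ is locally integrable and $X$ does not explode. If $X$ is the strike minus a stock price, this is the American put in a local volatility model, with dividend rate below the interest rate.

Our main result, Theorem \ref{thm:main}, says that a curve $\gamma$ in the state space, with $\gamma(1)=0$, is the optimal barrier for some $\sigma$ if and only if it is strictly decreasing, $\gamma$ and $\gamma^{-1}$ are absolutely continuous, and
\begin{equation}\label{eq:test}
\int_0^1\frac{dt}{\gamma(t)}<\infty .
\end{equation}
If general atomless speed measures are allowed, absolute continuity is replaced by continuity. The criterion depends neither on $\mu$ nor on $\rho$. For instance, the barrier of the Brownian bridge is attainable, while a straight line never is.

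We also address the question of different processes with the same barrier. For every admissible curve, the volatility can be prescribed at will outside the interval $(0,\gamma(0))$, so each barrier is shared by an infinite-dimensional family of diffusions. On the other hand, by Theorem \ref{thm:unique}, two members of the family which agree on some interval $(0,\eps)$ agree everywhere below $\gamma(0)$. This includes the negative levels, which the barrier never visits.

The proof turns optimality into an equation for the speed measure. Up to a weight, this measure must equal the discounted law of the point at which the diffusion crosses the time-reversed curve. The equation is nonlinear, and it is singular at the final time, where approximate solutions may concentrate mass at the origin. We exclude concentration only along selected scales, and then use the connectedness of the set of approximate solutions to find a limit without an atom.

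Several related inverse problems have been solved. In \cite{KS19}, the diffusion is fixed and a function of time is added to the payoff so as to make a given barrier optimal. That problem is linear in the unknown. In \cite{AJ09}, \cite{EH11} and \cite{HK11}, a time-homogeneous diffusion is recovered from a family of \emph{perpetual} stopping problems, which reduce to ordinary differential equations. In \cite{EHJT13}, a time-homogeneous generalized diffusion is fitted to one marginal law. As for the direct problem, the barriers of Gauss--Markov bridges are described in \cite{ADG25}. The boundary of the Black--Scholes put without dividends is convex (\cite{E04}, \cite{CCJZ08}). Near expiry its distance from the strike is of order $\sqrt{(1-t)|\ln(1-t)|}$, and this persists for regular local volatilities (\cite{BBRS95}, \cite{C05}). The link between optimal stopping and the crossing of the reversed barrier is known from Rost's solution of the Skorokhod embedding problem, and is due to \cite{M91}, \cite{CW13} and \cite{DA18}. In those works the diffusion is given and the barrier is sought. We know of no earlier characterization of the finite-horizon barriers of time-homogeneous diffusions.

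Section \ref{sec:form} sets up the problem. Section \ref{sec:eq} derives the equation for the speed measure and the necessary conditions. Section \ref{sec:sol} proves the characterization, and Section \ref{sec:id} the uniqueness theorem. Section \ref{sec:conc} gives examples. Three technical lemmas are in the Appendix.

\section{The Formulation of the Problem}\label{sec:form}

Fix an open interval $I=(\ell_-,\ell_+)$ containing $0$, a locally Lipschitz function $\mu$ on $I$, and $\rho\geq0$. We assume throughout that
\begin{equation}\label{eq:h}
h(x):=\rho x-\mu(x)>0,\qquad x\in[0,\ell_+).
\end{equation}
We describe the volatility by a Radon measure $n$ on $I$, without atoms and with full support. Put
\begin{equation}\label{eq:qsm}
q(x):=\exp\int_0^x\mu\,dn,\qquad s(x):=\int_0^x\frac{dy}{q(y)},\qquad m:=q\,n,
\qquad\mbox{so that}\quad q(x)=1+\int_0^x\mu\,dm .
\end{equation}
Let $X$ be the diffusion with scale $s$ and speed measure $m$, i.e.\ with generator $\frac{d}{dm}\frac{d}{ds}$. We call $n$ a \emph{model} if $X$ does not reach $\ell_\pm$ in finite time. This property is not affected by changes of $n$ on a compact subset of $I$.

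We call $n$ an \emph{It\^o model} if moreover $n(dx)=2\,dx/\sigma^2(x)$ with $0<\sigma<\infty$, i.e.\ if $n$ is equivalent to the Lebesgue measure. Then $X$ is the weak solution of the equation in the Introduction. We assume that $I$ and $\mu$ admit at least one It\^o model.

The optimization problem is
\begin{equation}\label{eq:V}
V(x,t):=\sup_{\nu\leq1-t}\E_x[e^{-\rho\nu}X_\nu^+],
\end{equation}
where $\nu$ is a stopping time. A curve $\gamma:[0,1]\to[0,\ell_+)$ with $\gamma(1)=0$ is the \emph{optimal barrier} of the model if
$$\{x\in I:V(x,t)=x^+\}=[\gamma(t),\ell_+)\qquad\mbox{for all }t<1.$$

\begin{remark}\label{rem:ex}
The payoff $X_\nu\one_{\{\nu<1-t\}}$ of the Introduction gives the same value as \eqref{eq:V}, since the investor can liquidate just before settlement. Condition \eqref{eq:h} holds for an Ornstein--Uhlenbeck drift reverting to a level below the settlement value. For the American put with strike $K$ and dividend rate $d\in[0,\rho)$, we have $I=(-\infty,K)$, $\mu(x)=-(\rho-d)(K-x)$ and $h(x)=(\rho-d)K+d\,x$. The exercise boundary is $K-\gamma(t)$.
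\end{remark}

We use the standard theory of linear diffusions (see \cite{IM65}, \cite{BS02}). Let $T_c$ be the hitting time of $c$. Then $\Pr_x(T_c\leq\eps)=o(\eps)$ for $x\neq c$. The process has a positive, continuous, symmetric transition density $p_t(x,y)$ with respect to $m$. The same holds below $c$ for the process killed at $T_c$, whose density is denoted by $p^c_t$. The local times $L^y$ are occupation densities with respect to $m$, so that $(s(X)-s(y))^+-L^y$ is a local martingale. The function
$$g_r(x,y):=\E_x\int_0^re^{-\rho t}dL^y_t=\int_0^re^{-\rho t}p_t(x,y)\,dt$$
is finite and jointly continuous. The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

It is convenient to count the time to go. We put $u(r,x):=V(x,1-r)-x^+$ and $b(r):=\gamma(1-r)$, and we also call $b$ the optimal barrier. For any continuous non-decreasing $b:[0,1]\to[0,\ell_+)$ with $b(0)=0$, define
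\begin{equation}\label{eq:A}
A(r):=\int_0^{b(r)}h\,dm
\end{equation}
and
\begin{equation}\label{eq:U}
\begin{aligned}
U_b(r,x)&:=g_r(x,0)-\E_x\int_0^re^{-\rho t}h(X_t)\one_{\{0<X_t<b(r-t)\}}dt\\
&\phantom{:}=g_r(0,x)-\int_0^rg_{r-t}(b(t),x)\,dA(t).
\end{aligned}
\end{equation}
The two expressions agree by Fubini's theorem and the symmetry of $p$. The next lemma is the early exercise premium formula (\cite{J91}, \cite{CJM92}). We give the proof because our coefficients are not smooth.

\begin{lemma}\label{lem:premium}
\emph{(i)} If $b$ is the optimal barrier of a model, then $b$ is continuous and non-decreasing, and $u=U_b$.

\emph{(ii)} Conversely, let $b$ be continuous and non-decreasing, with $b(0)=0$ and $b(1)<\ell_+$. If $U_b\geq0$, and $U_b(r,x)=0$ for $x\geq b(r)$, then $b$ is the optimal barrier.
\end{lemma}

\begin{proof}
Let $\Gamma_t:=\int_0^te^{-\rho v}\,(dL^0_v-h(X_v)\one_{\{X_v>0\}}dv)$. By the It\^o--Tanaka formula and \eqref{eq:qsm}, $e^{-\rho t}X_t^+-\Gamma_t$ is a local martingale. It is a martingale when stopped at $T_c$, for $c>x$. Let $c\uparrow\ell_+$, using Fatou's lemma for $X^+$ and monotone convergence for the two parts of $\Gamma$. We find that both parts are integrable and that
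$$u(r,x)=\sup_{\nu\leq r}\E_x[\Gamma_\nu].$$
In particular $0\leq u(r+\eps,x)-u(r,x)\leq g_\eps(0,0)$. The function $u$ is also continuous in $x$, because nearby points reach each other in a short time with probability close to $1$. Hence $Z_t:=\Gamma_t+e^{-\rho t}u(r-t,X_t)$ is the Snell envelope of $\Gamma$ on $[0,r]$. It is a supermartingale, and a martingale until $u(r-t,X_t)$ vanishes (see \cite{PS06}).

For $r>0$ and $x\leq0$ we have $u(r,x)>0$. If $u(r,x)=0$ and $x'>x$, then $u(r,x')=0$, since $\Gamma$ decreases until $T_x$. So in every model the zero set of $u(r,\cdot)$ has the form $[b^*(r),\ell_+)$, with $b^*$ non-decreasing and possibly equal to $\ell_+$.

(i) Here $b=b^*$. It is left-continuous because $\{u=0\}$ is closed. Suppose that $b(r)<x_1<x<x_2<b(r+)$ for some $r\in[0,1)$. Let $\nu:=T_{x_1}\wedge T_{x_2}\wedge\eps$. As $u(r,\cdot)=0$ on $[x_1,x_2]$,
$$u(r+\eps,x)=\E_x[\Gamma_\nu+e^{-\rho\nu}u(r+\eps-\nu,X_\nu)]\leq-\kappa\eps+C\,\Pr_x(\nu<\eps).$$
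This is negative for small $\eps$, which is impossible. So $b$ is continuous.

Write $Z$ as a martingale minus a continuous increasing process $D$, which grows only when $X_t\geq b(r-t)$. For every $t\leq r$,
$$u(r,x)\leq\E_x\Big[\int_0^te^{-\rho v}dL_v^0+e^{-\rho t}u(r-t,X_t)\Big].$$
By the Markov property the process in brackets is a submartingale, so $dD_t\leq e^{-\rho t}h(X_t)\one_{\{X_t>0\}}dt$. Equality holds on the open set of times $\{X_t>b(r-t)\}$, where $Z=\Gamma$. The set $\{t:X_t=b(r-t)\}$ is almost surely Lebesgue null. Therefore $u(r,x)=\E_x[\Gamma_r+D_r]=U_b(r,x)$.

(ii) Define $\Gamma^b$ as $\Gamma$, with the indicator replaced by $\one_{\{0<X_v<b(r-v)\}}$. For $\nu\leq r$, the strong Markov property gives
$$U_b(r,x)=\E_x[\Gamma^b_\nu+e^{-\rho\nu}U_b(r-\nu,X_\nu)]\geq\E_x[\Gamma_\nu],$$
with equality for $\nu=\inf\{t:X_t\geq b(r-t)\}\wedge r$. Thus $u=U_b$ and $b^*\leq b$. By (i), $b^*$ is continuous and $U_{b^*}=U_b$. Since $h$ and $p$ are positive, the first line of \eqref{eq:U} forces $b^*=b$.
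\end{proof}

\section{The First-Passage Equation}\label{sec:eq}

For a non-decreasing curve $b$, let
$$\tau_b:=\inf\{t\in[0,1]:X_t>b(t)\},\qquad\inf\emptyset:=\infty .$$
The following proposition is the form that the correspondence of \cite{M91}, \cite{CW13} and \cite{DA18} takes in our setting.

\begin{proposition}\label{prop:eq}
Let $b:[0,1]\to[0,\ell_+)$ be continuous and non-decreasing, with $b(0)=0$. Then $b$ is the optimal barrier of a given model if and only if
\begin{equation}\label{eq:main}
\int_0^{b(r)}h\,dm=\E_0[e^{-\rho\tau_b};\tau_b\leq r],\qquad r\in[0,1].
\end{equation}
In this case $\Pr_0(\tau_b>0)=1$, $\Pr_0(\tau_b>1)>0$, and $b$ is strictly increasing.
\end{proposition}

\begin{proof}
If \eqref{eq:main} holds, the strong Markov property gives $U_b(r,x)=\E_0\int_0^{\tau_b\wedge r}e^{-\rho t}dL_t^x$. So Lemma \ref{lem:premium}(ii) applies.

Conversely, let $b$ be optimal, and put
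$$S(r):=1-\int_0^re^{\rho t}dA(t),\qquad \Delta_\eps(r,x):=e^{\rho r}\,\frac{u(r+\eps,x)-u(r,x)}{\eps}.$$
We have to show that $S(r)=\Pr_0(\tau_b>r)$. Integrating \eqref{eq:U} gives $\int u(r,\cdot)\,dm=\int_0^re^{-\rho t}S(t)\,dt$. Hence $\int\Delta_\eps(r,\cdot)\,dm\to S(r)$ as $\eps\to0$. By \eqref{eq:U} we also have
$$0\leq\Delta_\eps(\delta,\cdot)\leq\frac1\eps\int_\delta^{\delta+\eps}p_t(0,\cdot)\,dt .$$
For $\delta>0$ the right side tends to $p_\delta(0,\cdot)$ in $L^1(m)$, and its $L^1$ distance from $\Delta_\eps(\delta,\cdot)$ tends to $1-S(\delta)$.

Let $0<\delta<r<1$. Using the optimal time for each of the horizons $r$ and $r+\eps$ in the other problem, we get
\begin{align*}
\Delta_\eps(r,x)&\geq\E_x[\Delta_\eps(\delta,X_{r-\delta});\ X_t<b(r-t)\mbox{ for }t\leq r-\delta],\\
\Delta_\eps(r,x)&\leq\E_x[\Delta_\eps(\delta,X_{r-\delta});\ X_t<b(r+\eps-t)\mbox{ for }t\leq r-\delta].
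\end{align*}
We integrate with respect to $m$, reverse time by the symmetry of $p$, and let $\eps\to0$. This gives
\begin{equation}\label{eq:sandwich}
\Pr_0(X<b\mbox{ on }[\delta,r])-(1-S(\delta))\leq S(r)\leq\Pr_0(X\leq b\mbox{ on }[\delta,r]).
\end{equation}

Now let $\eps<\delta$. Suppose that $X\leq b(\cdot-\eps)$ on $[\delta,r]$, and that $X_t=b(t)$ for some $t\in[\delta,r]$. Then $b(t)$ is one of the countably many levels at which $b$ is flat, and either $t=r$ or $X$ reaches this level without exceeding it at once. This has probability zero. So, by the Markov property,
\begin{align*}
\Pr_0(X<b\mbox{ on }[\delta,r])&\geq\Pr_0(X\leq b(\cdot-\eps)\mbox{ on }[\delta,r])\\
&\geq\Pr_0(X\leq b\mbox{ on }[0,r])-\|p_\delta(0,\cdot)-p_{\delta-\eps}(0,\cdot)\|_{L^1(m)} .
\end{align*}
Letting $\eps\to0$, and then $\delta\to0$ in \eqref{eq:sandwich}, we obtain $S(r)=\Pr_0(\tau_b\geq r)$. Since $S$ is continuous and $S(0)=1$, this proves \eqref{eq:main} and $\tau_b>0$.

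A path which has not crossed at a small time $\delta$ stays below $b(\delta)$ until time $1$ with positive probability. So $\Pr_0(\tau_b>1)>0$. As $p>0$, it follows that $\tau_b$ charges every subinterval of $[0,1]$. By \eqref{eq:main}, $b$ is strictly increasing.
\end{proof}

The condition $\tau_b>0$ is the source of the integral test.

\begin{lemma}\label{lem:test}
If $b$ is the optimal barrier of a model, then $\int_0^1dr/b(r)<\infty$.
\end{lemma}

\begin{proof}
The excursions from $0$, indexed by the local time $l=L^0$, form a Poisson point process with characteristic measure $\Exc$. Since $m(\{0\})=0$, the inverse local time is a (possibly killed) subordinator without drift. It is therefore at most $l$ for all small $l$, almost surely (see \cite{B96}, Chapter III). So, for small $l$, an excursion with index $l$ which reaches $b(3l)$ within time $l$ forces $\tau_b\leq2l$. As $\tau_b>0$, such indices do not accumulate at $0$, and
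$$\int_0^{1/3}\Exc(T_{b(3l)}\leq l)\,dl<\infty .$$
For $c>0$ we have $\Exc(T_c<\infty)=1/s(c)$ and
$$\Exc(T_c\mid T_c<\infty)=\int_0^c\frac{s(y)(s(c)-s(y))}{s(c)}\,m(dy)\leq M(c):=\int_0^cs\,dm .$$
By Markov's inequality, $\Exc(T_c\leq l)\geq1/(2s(c))$ whenever $M(c)\leq l/2$. Hence $\int dl/s(b(3l))$ converges over the set where $M(b(3l))\leq l/2$. On the complementary set, $b(3l)>M^{-1}(l/2)$, so the integral over that set is at most
$$\int_0^{2M(b(1))}\frac{dl}{s(M^{-1}(l/2))}=2\int_0^{b(1)}\frac{dM}{s}=2m((0,b(1)))<\infty .$$
Since $s(c)\leq Cc$ on $[0,b(1)]$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:equiv}
If $b$ is the optimal barrier of a model, then $A$ is absolutely continuous and $A'>0$ almost everywhere.
\end{lemma}

\begin{proof}
By \eqref{eq:main} and Lemma \ref{lem:density}, $A$ is locally Lipschitz on $(0,1]$. Being continuous and monotone, it is absolutely continuous on $[0,1]$.

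The density of $X_t$ on $\{\tau_b>t\}$ is
$$\theta(t,x):=p_t(0,x)-\E_0[p_{t-\tau_b}(X_{\tau_b},x);\tau_b<t].$$
In the region $\{t>0,\ x<b(t)\}$ it is continuous, and $\theta(r-t,X_t)$ is a local martingale while $(r-t,X_t)$ stays in this region. It is also positive there, since it dominates $\int\theta(t',y)p^{b(t')}_{t-t'}(y,x)\,m(dy)$ for $t'<t$.

For almost every $r\in(0,1)$ there is $\Lambda>0$ such that $|s(b(t))-s(b(r))|\leq\Lambda|t-r|$ for all $t$. Fix such an $r$, and use the coordinate $z:=s(b(r))-s(x)$. Let $Y$ be the process in this coordinate, and $\bar m(z)$ the speed measure between $0$ and $z$. Take a small $\eta\in(0,\Lambda r)$ with $8\Lambda\bar m(\eta)\leq1$, and put
$$\varphi(z):=z+8\Lambda\int_0^z\bar m(\zeta)\,d\zeta\in[z,2z],\qquad z\in[0,\eta].$$
Start $Y$ at $z\in(0,\eta)$. The process $\varphi(Y_t)-8\Lambda t$ is a martingale up to the first time $\nu$ at which it vanishes or $Y=\eta$. Hence $Y_\nu=\eta$ with probability at least $z/(2\eta)$. For $t\leq\nu$ we have $Y_t\geq4\Lambda t$, so $t<r/4$ and $X_t<b(r-t)$. On $\{Y_\nu=\eta\}$ the point $(r-\nu,X_\nu)$ lies in a fixed compact segment on which $\theta>0$. Therefore
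\begin{equation}\label{eq:hopf}
\theta(r,x)\geq\E_x[\theta(r-\nu,X_\nu)]\geq\kappa z,\qquad 0<z<\eta .
\end{equation}

Now use the coordinate $\zeta:=s(b(r+\eps))-s(x)\in[z,z+\Lambda\eps]$, and let $v(t,\zeta):=\Pr_x(T_{b(r+\eps)}\leq t)$. This function solves the backward equation and increases in $t$, so it is convex in $\zeta$. Thus
$$\frac{d}{dt}\int_{\{0<\zeta<\eta\}}\zeta v\,dm=1-v(t,\eta)+\eta v_\zeta(t,\eta)\geq1-2v(t,\eta/2).$$
As $\eps\to0$, both $v(\eps,\eta/2)$ and $\int_{\{0<\zeta<\eta\}}v(\eps,\cdot)\,dm$ tend to $0$. By \eqref{eq:hopf},
$$\Pr_0(r<\tau_b\leq r+\eps)\geq\kappa\int_{\{0<\zeta<\eta\}}(\zeta-\Lambda\eps)\,v(\eps,\zeta)\,dm\geq\kappa\eps(1-o(1)).$$
Together with \eqref{eq:main}, this proves the lemma.
\end{proof}

\section{The Solution}\label{sec:sol}

We now show that the necessary conditions found above are sufficient.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:form}, and in particular under \eqref{eq:h}, let $\gamma:[0,1]\to[0,\ell_+)$ satisfy $\gamma(1)=0$.

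\emph{(i)} The curve $\gamma$ is the optimal barrier of some model if and only if it is continuous, strictly decreasing, and satisfies \eqref{eq:test}.

\emph{(ii)} It is the optimal barrier of some It\^o model if and only if, in addition, $\gamma$ and $\gamma^{-1}$ are absolutely continuous.

Outside $(0,\gamma(0))$, the model can be chosen equal to any given model in case \emph{(i)}, and to any given It\^o model in case \emph{(ii)}.
\end{theorem}

\begin{proof}
The conditions in (i) are necessary by Lemma \ref{lem:premium}, Proposition \ref{prop:eq} and Lemma \ref{lem:test}.

By Lemma \ref{lem:equiv}, any model with barrier $b$ is equivalent on $(0,b(1))$ to the image of the Lebesgue measure under $b$. This image is equivalent to the Lebesgue measure exactly when $b$ and $b^{-1}$ are absolutely continuous. So the statements on It\^o models follow from those on models.

It remains to construct a model. Let $\gamma$ satisfy the conditions in (i), let $n_0$ be the given model, and put $J(r):=\int_0^rdt/b(t)$. We shall use the following consequence of integration by parts. Let $f>0$ and $F$ be continuous and non-decreasing on $[r_1,1]$. Then
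\begin{equation}\label{eq:parts}
\int_{r_1}^rf\,dF\leq Cr\ \mbox{ for all }r\geq r_1
\quad\Longrightarrow\quad
F(r)-F(r_1)\leq C\Big(\frac{r_1}{f(r_1)}+\int_{r_1}^r\frac{dt}{f(t)}\Big).
\end{equation}
For $f=b$ we may let $r_1\to0$, since $r_1/b(r_1)\leq J(r_1)\to0$.

\medskip\noindent\emph{Step 1: approximate solutions.}
Let $N\geq2$ and $a\in[1/N,1/2]$. Put $t_j:=j/N$ and $x_j:=b(t_j)$. Let $b_N:=x_j$ on $(t_{j-1},t_j]$, with $b_N(0):=x_1$, and write $\tau:=\tau_{b_N}$. We define a model, equal to $n_0$ outside $(0,b(1))$, by requiring that $h\,m$ be uniform on each $(x_j,x_{j+1})$ and that
\begin{equation}\label{eq:scheme}
\int_0^{x_{j+1}}h\,dm=A^{N,a}(t_j),\quad 0\leq j<N,\qquad\mbox{where}\quad A^{N,a}(r):=a+(1-a)\E_0[e^{-\rho\tau};\tau\leq r].
\end{equation}
This is a recursion, because the law of $\tau$ on $[0,t_j]$ involves only the model below $x_j$. At each stage the new mass is positive and the total mass is less than $1$. We set $q:=1+\int_0^x\mu\,dm$ and $n:=m/q$. This is legitimate because, on $[0,b(1)]$,
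\begin{equation}\label{eq:qbounds}
0<1-\int_0^xh\,dm\leq q(x)\leq C,\qquad m((0,b(1)))\leq C .
\end{equation}
Here and below the constants do not depend on $N$ or $a$.

For fixed $N$, the function $A^{N,a}$ depends continuously on $a$. This follows by induction on $j$. The law of the stopped diffusion depends continuously on the masses already placed (see \cite{St63}), and the crossing time of a staircase is an almost surely continuous functional of the path.

\medskip\noindent\emph{Step 2: estimates.}
Write $A=A^{N,a}$. By \eqref{eq:scheme} and \eqref{eq:qbounds}, $s(b_N(r))\leq b_N(r)/(1-A(r))$. So Lemma \ref{lem:density} gives
\begin{equation}\label{eq:E1}
\Big|\frac{d}{dr}(1-A(r))^{3/2}\Big|\leq C\Big(\frac1r+\frac{b_N(r)^{1/2}}{r^{3/2}}\Big).
\end{equation}
Next, for $0<y<z\leq b(1)$,
$$\E_0[L^y_{\tau\wedge r}]=\E_0[(s(X_{\tau\wedge r})-s(y))^+]\geq\kappa\int_0^r(b_N(t)-z)^+dA(t).$$
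We integrate over $y\in(0,z)$ with respect to $m$. As the total occupation time is at most $r$,
\begin{equation}\label{eq:E2}
\Big(\int_0^zh\,dm\Big)\int_0^r(b_N(t)-z)^+dA(t)\leq Cr .
\end{equation}
The choice $z=x_1/2$ gives $a\int_0^rb\,dA\leq Cr$. By \eqref{eq:parts},
\begin{equation}\label{eq:E3}
a\leq A^{N,a}(r)\leq a+CJ(r)/a .
\end{equation}
This bound degenerates as $a\to0$. So it does not prevent a limit from having $A(0+)>0$, which would mean an atom of $m$ at the origin.

\medskip\noindent\emph{Step 3: a limit without an atom.}
By \eqref{eq:E1}, the functions $A^{N,a}$ form a relatively compact set for locally uniform convergence on $(0,1]$. The sets $\Sigma_N:=\{A^{N,a}:1/N\leq a\leq1/2\}$ are compact and connected. Along a subsequence they converge, in the Hausdorff metric, to a compact connected set $\Sigma$. Every $A\in\Sigma$ is continuous and non-decreasing, and satisfies \eqref{eq:E1} with $b$ in place of $b_N$. By \eqref{eq:scheme} and \eqref{eq:E2}, it also satisfies
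\begin{equation}\label{eq:E4}
A(r_0)\int_{r_0}^r(b(t)-b(r_0))\,dA(t)\leq Cr,\qquad0<r_0<r\leq1 .
\end{equation}

Put $\alpha(A):=A(0+)$. We check the hypotheses of Lemma \ref{lem:top}. The function $\alpha$ is upper semicontinuous, being an infimum of continuous functions. Its infimum on $\Sigma$ is $0$, by \eqref{eq:E3} with $a$ fixed and small.

Let $\delta\in(0,1/2]$. If $\alpha(A)=\delta$, we let $r_0\to0$ in \eqref{eq:E4} and apply \eqref{eq:parts} to get
\begin{equation}\label{eq:level}
\delta\leq A(r)\leq\delta+CJ(r)/\delta,\qquad r\in(0,1].
\end{equation}
Conversely, \eqref{eq:level} with any constant implies $\alpha(A)=\delta$. So the set $\{\alpha=\delta\}$ is closed.

Let $\mathcal K\subset\Sigma$ be compact and connected, and suppose that $\alpha$ takes values below and above $\delta$ on $\mathcal K$. Let $r_k\to0$ be the times given by Lemma \ref{lem:good} below. For large $k$, the continuous function $A\mapsto A(r_k)$ also takes values below and above $\delta$ on $\mathcal K$. So $A_k(r_k)=\delta$ for some $A_k\in\mathcal K$. By Lemma \ref{lem:good}, any limit point of $(A_k)$ satisfies \eqref{eq:level}. Thus $\mathcal K$ meets $\{\alpha=\delta\}$.

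Lemma \ref{lem:top} now gives $A\in\Sigma$ with $A(0+)=0$. Set $A(0):=0$, and write $A=\lim A^{N,a_N}$ along the subsequence. By monotonicity, $a_N\to0$ and the convergence is uniform on $[0,1]$.

\medskip\noindent\emph{Step 4: the limit defines a model.}
Fix $0<r<r'\leq1$. We work in the $N$-th approximating model, with $N$ large, and the constants may now depend on $r$ and $r'$. Since $A(0+)=0$, there is $r_0<r$ such that $\Pr_0(\tau\leq r_0)\leq1/2$ for all large $N$.

The measure $\Exc^-$ of the negative excursions does not depend on $N$. Let $\xi$ denote the duration of an excursion. For $y>0$ we have $\E_0[L^y_{\tau\wedge r_0}]\leq\E_0[L^0_{\tau\wedge r_0}]$, by the identity used in Step 2. Splitting the time according to the sign of $X$, and using the compensation formula for the negative part, we get
$$r_0/2\leq\E_0[\tau\wedge r_0]\leq\big(m((0,b(1)))+\Exc^-(\xi\wedge1)\big)\,\E_0[L^0_{\tau\wedge r_0}].$$
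So $\E_0[L^0_{\tau\wedge r_0}]\geq\kappa$.

Fix a non-degenerate compact interval $Q\subset(\ell_-,0)$. The excursions which stay in $Q$ during $[r-r_0,1]$ have positive $\Exc^-$-measure, and at most one of them starts before time $r_0$. If one starts before $\tau\wedge r_0$, then $\tau>1$ and $X_r\in Q$. By the compensation formula again,
$$\Pr_0(\tau>1,\ X_r\in Q)\geq\kappa .$$
Hence $A(1)<1$. By \eqref{eq:qbounds}, $s(b(1))$ is then bounded uniformly in $N$.

The process $s(X)$ is a time-changed Brownian motion. Its clock is at most the speed measure of the visited range times the largest Brownian local time. By the Ray--Knight theorem, a Brownian motion can with positive probability cross a given interval upwards, with little backtracking and with all local times as small as we wish. As distances and masses are uniformly bounded, $\Pr_x(T_{b(1)}<r'-r)\geq\kappa$ for $x\in Q$. Therefore $\Pr_0(r<\tau\leq r')\geq\kappa$, and $A$ is strictly increasing.

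Consequently, \eqref{eq:A} defines a finite measure $m$ on $(0,b(1))$, without atoms and with full support, and $q:=1+\int_0^x\mu\,dm\geq1-A(1)>0$ there. We obtain a model by setting $n:=m/q$ on $(0,b(1))$ and $n:=n_0$ elsewhere.

\medskip\noindent\emph{Step 5: optimality.}
The speed measures $m_N$ of the approximating models converge weakly to $m$ on compact intervals, and $q_N\to q$ locally uniformly. For $\lambda>0$, the increasing fundamental solution of $\frac{d}{dm}\frac{d}{ds}\psi=\lambda\psi$ can be taken independent of $N$ on $(\ell_-,0]$. Likewise, the decreasing one can be taken independent of $N$ on $[b(1),\ell_+)$. Both extend to $I$ by Volterra equations, so they converge locally uniformly, together with their scale derivatives.

Hence the Green functions converge locally uniformly. These are the Laplace--Stieltjes transforms of $r\mapsto g^N_r(x,y)$. By the continuity theorem, and since $g$ is continuous and monotone in $r$, we obtain $g^N\to g$ locally uniformly in $(r,x,y)$.

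In the $N$-th model, the strong Markov property gives
$$g^N_r(0,x)-\frac1{1-a_N}\int_0^rg^N_{r-t}(b_N(t),x)\,dA^{N,a_N}(t)=\E_0\int_0^{\tau\wedge r}e^{-\rho t}dL_t^x .$$
The right side is non-negative, and it vanishes for $x>b_N(r)$. The left side tends to $U_b(r,x)$. So $U_b\geq0$ and, by continuity, $U_b(r,x)=0$ for $x\geq b(r)$. By Lemma \ref{lem:premium}(ii), $b$ is the optimal barrier.
\end{proof}

It remains to prove the estimate used in Step 3.

\begin{lemma}\label{lem:good}
There are times $r_k\to0$ and numbers $\eta_k\to0$, depending only on $b$, with the following property. For every $\delta\in(0,1/2]$ and all large $k$, each $A\in\Sigma$ with $A(r_k)=\delta$ satisfies
$$A(r)\leq\delta+C(\eta_k+J(r))/\delta,\qquad r\in[r_k,1].$$
\end{lemma}

\begin{proof}
For small $Y>0$, put $F(x):=(b^{-1}(x)/Y)^{1/4}$ on $[Y,4Y]$, and $\eta:=F(4Y)$. Since $r/b(r)\leq J(r)$, we have $\eta\to0$ as $Y\to0$. Assume $\eta\leq1$.

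Let $y$ maximize $F(x)-\eta x/Y$ on $[Y,4Y]$. Comparison with $x=Y$ shows that $y\leq2Y$. Put $w:=F(y)\in(0,\eta]$. For $x=y+Yz\in[y,4Y]$ we have $F(x)\leq w+\eta z$. Hence
\begin{equation}\label{eq:incr}
b^{-1}(y+Yz)-b^{-1}(y)\leq C\eta Y(w^3z+z^4).
\end{equation}
Let $r_0:=b^{-1}(y)=Yw^4$ and $r_*:=b^{-1}(y+Yw^3)$. By \eqref{eq:incr}, $r_*-r_0\leq C\eta Yw^6$. If $A(r_*)=\delta\leq1/2$, then \eqref{eq:E1} gives
$$A(r_*)-A(r_0)\leq C\eta Yw^6\Big(\frac1{Yw^4}+\frac1{Yw^6}\Big)\leq C\eta .$$
So $A(r_0)\geq\delta/2$ when $Y$ is small. By \eqref{eq:E4} and \eqref{eq:parts},
$$A(r)-\delta\leq\frac C\delta\Big(\frac{r_*}{Yw^3}+\int_{r_*}^r\frac{dt}{b(t)-y}\Big),\qquad r\geq r_* .$$
The first term in the brackets is at most $C\eta$. The times with $b(t)\geq4Y$ contribute at most $2J(r)$ to the integral. By integration by parts and \eqref{eq:incr}, the other times contribute at most
$$\int_{y+Yw^3}^{4Y}\frac{db^{-1}(x)}{x-y}\leq C\eta+C\eta\int_{w^3}^3\Big(\frac{w^3}z+z^2\Big)dz\leq C\eta .$$
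We take for $r_k$ and $\eta_k$ the values of $r_*$ and $\eta$ along a sequence $Y\to0$.
\end{proof}

\begin{remark}
If $\gamma$ is locally bi-Lipschitz on $(0,1)$, the constants in the proof of Lemma \ref{lem:equiv} are locally uniform in $r$. Since $\sigma^2(b)=2h(b)q(b)\,b'/A'$, the volatility is then essentially bounded above and away from zero on compact subsets of $(0,\gamma(0))$. It may vanish or blow up as $x\downarrow0$.
\end{remark}

\section{The Identification of the Diffusion}\label{sec:id}

By Proposition \ref{prop:eq}, the model above $\gamma(0)$ has no effect on the barrier. The rest of the model is determined by the barrier and by the germ of $n$ at $0+$.

\begin{theorem}\label{thm:unique}
In the setting of Section \ref{sec:form}, let $n_1$ and $n_2$ be two models with the same optimal barrier $\gamma$. If $n_1=n_2$ on $(0,\eps)$ for some $\eps>0$, then $n_1=n_2$ on $(\ell_-,\gamma(0))$.
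\end{theorem}

\begin{proof}
\emph{Step 1: the negative levels.}
The argument is modelled on the local Borg--Marchenko theorem of \cite{Si99}. Choose $r_0\in(0,1)$ with $x_0:=b(r_0)<\eps$. The functions $q$, $s$ and the measure $m$ are the same in both models on $[0,x_0]$. By \eqref{eq:main}, so is the law $\pi$ of $\tau_b$ on $[0,r_0]$.

For $\lambda\geq1$, let $\psi_i$ be the increasing fundamental solution in model $i$, with $\psi_i(0)=1$, and put $\Phi_i(\lambda):=\psi_i'(0)$. On $[0,x_0]$ we have $\psi_1-\psi_2=(\Phi_1-\Phi_2)\chi$, where $\chi\geq s$ is the solution with $\chi(0)=0$ and $\chi'(0)=1$. Optional stopping of $e^{-\lambda t}\psi_i(X_t)$ at $\tau_b\wedge r_0$ gives
$$0\leq1-\int_0^{r_0}e^{-\lambda t}\psi_i(b(t))\,\pi(dt)\leq e^{-\lambda r_0}\psi_i(x_0).$$
Moreover,
$$\psi_i(x_0)=\frac1{\E_0[e^{-\lambda T_{x_0}}]}\leq Ce^{\lambda r_0/4},\qquad\int_0^{r_0}e^{-\lambda t}s(b(t))\,\pi(dt)\geq\kappa e^{-\lambda r_0/4}.$$
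Subtracting, we get $|\Phi_1-\Phi_2|\leq Ce^{-\lambda r_0/2}$. As $\Phi_i$ is positive and increasing, a bound of the same form holds for $1/\Phi_1-1/\Phi_2$.

The function $1/\Phi_i$ is the Laplace transform of the transition density at $(0,0)$ of the diffusion on $(\ell_-,0]$ reflected at $0$. A function whose Laplace transform is $O(e^{-\lambda r_0/2})$ vanishes almost everywhere on $(0,r_0/2)$ (see \cite{Si99}, Appendix 2). The two densities are analytic in $t>0$, so they coincide, and $\Phi_1=\Phi_2$.

Krein's uniqueness theorem says that this Green function determines the string, i.e.\ the endpoint $s(\ell_-)$ and the measure $\tilde m:=m\circ s^{-1}$ on $(s(\ell_-),0]$ (see \cite{KW82}). By \eqref{eq:qsm}, both inverse scale functions solve
$$s^{-1}(y)=y+\int_y^0(z-y)\,\mu(s^{-1}(z))\,\tilde m(dz).$$
They agree by Gronwall's inequality. Hence $n_1=n_2$ on $(\ell_-,x_0]$.

\medskip\noindent\emph{Step 2: the positive levels.}
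Now let $r_0>0$ be maximal such that the models agree below $x_0:=b(r_0)$, and suppose that $r_0<1$. Let $A_i$ be given by \eqref{eq:A}. For $r>r_0$, put
$$\delta:=\sup_{[r_0,r]}|A_1-A_2|,\qquad D(x):=(m_1-m_2)((x_0,x]),\qquad\omega:=(r-r_0)+(b(r)-x_0).$$
Since $1/h$ and $\mu/h$ are Lipschitz on $[0,b(1)]$, integration by parts gives $|D|+|q_1-q_2|\leq C\delta$ on $[x_0,b(r)]$.

Take a partition of $[0,r]$ containing $r_0$, and let $\tau$ be the crossing time of the upper staircase of $b$, as in Section \ref{sec:sol}. Let $F_i:=\E_0[e^{-\rho\tau};r_0<\tau\leq r]$ in model $i$. Let $\theta(t,\cdot)$ be the density of $X_t$ on $\{\tau>t\}$ in model $1$, started at $0$. Let $H(t,x)$ be the expectation of $e^{-\rho\tau}\one_{\{\tau\leq r\}}$ in model $2$, started at $x$ at time $t$. It takes values in $[0,1]$ and is non-decreasing in $x$. It is non-increasing in $t$, because the staircase is non-decreasing.

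On a step of height $c$, the two functions satisfy
$$\theta_t\,dm_1=d(q_1\theta_x),\qquad H_t\,dm_2=-d(q_2H_x),\qquad\theta(t,c)=0,\qquad H(t,c)=e^{-\rho t}.$$
Also, $f(t):=-q_1\theta_x(t,c-)$ is the density of $\tau$ in model $1$. Integrating by parts,
$$\frac d{dt}\int\theta H\,dm_2=-e^{-\rho t}f(t)-\int_{x_0}^{b(r)}(q_1-q_2)\theta_xH_x\,dx-\int_{x_0}^{b(r)}\theta_tH\,dD .$$
There is no boundary term at $\ell_-$. Near that point the models agree, and $\theta$ and $H$ coincide with elements of the domain of the generator in $L^2(m)$.

The integral $\int\theta H\,dm_2$ is continuous across the steps. It equals $F_2$ at $t=r_0$, and it tends to $0$ as $t\uparrow r$. Hence
\begin{equation}\label{eq:dual}
F_2-F_1=\int_{r_0}^r\!\int_{x_0}^{b(r)}(q_1-q_2)\theta_xH_x\,dx\,dt+\int_{x_0}^{b(r)}k\,dD,\qquad k(x):=\int_{r_0}^r\theta_tH\,dt .
\end{equation}
By Lemma \ref{lem:stair}, $|\theta_x|\leq C$ and $\theta_t\geq-C$ on the domain of integration, uniformly in $r$ and in the partition. In particular these integrals converge absolutely. As $H$ is monotone in $x$, the first term is bounded by $C\delta\omega$.

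For $x\geq x_0$ we have $\theta(r_0,x)=0$. Integration by parts in $t$ then shows that $k(x)$ is the integral of $\theta(\cdot,x)$ against a positive measure of mass $H(r_0,x)\leq1$. So $k\geq0$ and $k(b(r))=0$. In the same way, for $x_0\leq x<x'\leq b(r)$,
\begin{align*}
k(x')-k(x)&=\int_{r_0}^r\partial_t[\theta(t,x')-\theta(t,x)]\,H(t,x')\,dt+\int_{r_0}^r\theta_t(t,x)[H(t,x')-H(t,x)]\,dt\\
&\geq-C(x'-x)-C\int_{r_0}^r[H(t,x')-H(t,x)]\,dt .
\end{align*}
Thus the negative variation of $k$ is at most $C\omega$. So is its positive variation, because $k(b(r))\leq k(x_0)$. Therefore $|\int k\,dD|=|\int D\,dk|\leq C\delta\omega$.

As the mesh tends to $0$, we have $\tau\to\tau_b$ on $\{\tau_b<r\}$, and $F_i\to A_i(r)-A_i(r_0)$ by \eqref{eq:main}. So \eqref{eq:dual} gives $|A_1(r)-A_2(r)|\leq C\delta\omega$. The same bound holds at every time in $[r_0,r]$, so $\delta\leq C\omega\delta$. For $r$ close to $r_0$ this forces $\delta=0$. Then the models agree below $b(r)$, which contradicts the choice of $r_0$.
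\end{proof}

\section{Conclusion}\label{sec:conc}

Under \eqref{eq:h}, Theorem \ref{thm:main} lists all the optimal barriers of the time-homogeneous models of Section \ref{sec:form}. For example, for $c,p>0$, and provided that the curve lies in $I$:
\begin{itemize}
\item $c(1-t)^p$ is the barrier of an It\^o model if and only if $p<1$;
\item $c(1-t)\,[p-\ln(1-t)]^p$ is the barrier of an It\^o model if and only if $p>1$.
\end{itemize}
In particular, the barrier $\beta_*\sqrt{1-t}$ of the Brownian bridge is optimal for a time-homogeneous It\^o diffusion with any given drift satisfying \eqref{eq:h}, and with the volatility of any given It\^o model at negative levels. This gives a catalogue, in the sense of \cite{DF19}, with a free function in place of a free parameter.

For the American put of Remark \ref{rem:ex}, time-homogeneity imposes on a positive exercise boundary nothing beyond the conditions of Theorem \ref{thm:main}. Convexity, smoothness and the usual behaviour at expiry can all fail. The Black--Scholes boundary itself is compatible with any non-exploding local volatility above the strike. Yet, by Theorem \ref{thm:unique}, a model with this boundary which agrees with Black--Scholes on some interval $(K-\eps,K)$ agrees with it at all prices above the lowest point of the boundary.

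Two questions are not settled here. We have not shown that the barrier and the model at negative levels determine the germ at $0+$, so we do not claim that the solution built in Section \ref{sec:sol} is unique. Also, the construction needs $h(0)>0$. It does not cover a drift reverting exactly to the settlement value, nor a put whose dividend rate is at least the interest rate.

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:density}
Let $b$ be non-decreasing, let $0<r<r+\eps\leq1$, and let $c:=b(r)\in(0,\ell_+)$. Then
$$\Pr_0(r<\tau_b\leq r+\eps)\leq\eps\Big(\frac1r+\frac{\sqrt{m((0,c))\,s(c)}}{r^{3/2}}\Big).$$
\end{lemma}

\begin{proof}
Up to a null set, the event is contained in $\{r\leq T_c\leq r+\eps\}$. The density of $T_c$ at $t$ is minus the scale derivative of $p_t^c(0,\cdot)$ at $c$. By the mean value theorem on $[0,c]$ and the forward equation, it is at most
$$\frac{p^c_t(0,0)}{s(c)}+\int_0^c|\partial_tp_t^c(0,y)|\,m(dy).$$
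By the spectral theorem, $p_t^c(0,0)=\int e^{-\lambda t}\varsigma(d\lambda)$ for a positive measure $\varsigma$, with $\int\lambda^{-1}\varsigma(d\lambda)=\E_0[L^0_{T_c}]\leq s(c)$. Hence
$$p_t^c(0,0)\leq\frac{s(c)}t,\qquad\|\partial_tp_t^c(0,\cdot)\|^2_{L^2(m)}=\int\lambda^2e^{-2\lambda t}\varsigma(d\lambda)\leq\frac{s(c)}{t^3}.$$
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

A \emph{continuum} is a non-empty compact connected metric space. We use two classical facts (see \cite{N92}). First, nested intersections and Hausdorff limits of subcontinua are continua. Second, every component of a non-empty proper closed subset of a continuum meets the boundary of that subset.

\begin{lemma}\label{lem:top}
Let $\Sigma$ be a continuum, and let $\alpha:\Sigma\to[0,1]$ be upper semicontinuous with infimum $0$. Suppose that, for each $\delta\in(0,1/2]$, the set $\{\alpha=\delta\}$ is closed and meets every subcontinuum on which $\alpha$ takes values below and above $\delta$. Then $\alpha$ vanishes somewhere.
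\end{lemma}

\begin{proof}
Suppose that $\alpha>0$ everywhere. Let $\mathcal C$ be the family of subcontinua on which $\inf\alpha=0$. Given a chain in $\mathcal C$, pick a point $x$ in its intersection. For $0<\delta<\alpha(x)\wedge1/2$, every member of the chain meets the compact set $\{\alpha=\delta\}$, so the intersection does too. Hence the intersection belongs to $\mathcal C$. By Zorn's lemma, $\mathcal C$ has a minimal element $\mathcal K$.

The closed sets $\{\alpha\geq1/j\}$ cover $\mathcal K$. By Baire's theorem, there are $\delta_0\in(0,1/2]$ and a non-empty relatively open set $O\subset\mathcal K$ with $\alpha\geq\delta_0$ on $\overline O$. Take $x_j\in\mathcal K\setminus O$ with $\alpha(x_j)\to0$, and let $\mathcal K_j$ be the component of $x_j$ in $\mathcal K\setminus O$.

Each $\mathcal K_j$ meets $\overline O$. So, for $0<\delta<\delta_0$, it meets $\{\alpha=\delta\}$ when $j$ is large. A Hausdorff limit point of $(\mathcal K_j)$ is then a continuum in $\mathcal K\setminus O$ which meets all these level sets. It belongs to $\mathcal C$, and this contradicts the minimality of $\mathcal K$.
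\end{proof}

\begin{lemma}\label{lem:stair}
Fix a model, a time $r_0\in(0,1)$, and levels $0<x_0<\bar c<\ell_+$. Let $\tau$ be the crossing time of a non-decreasing staircase with finitely many values, all in $(0,\bar c]$. Let $\theta(t,\cdot)$ be the density of $X_t$ on $\{\tau>t\}$ under $\Pr_0$. Then $\theta_t\geq-C$ and $|\theta_x|\leq C$ for $r_0\leq t\leq1$ and $x_0\leq x\leq\bar c$, with $C$ independent of the staircase.
\end{lemma}

\begin{proof}
Norms are taken in $L^2(m)$. Let $\mathcal E(t):=\int q\theta_x^2\,dx$. On each step,
$$\frac d{dt}\|\theta\|^2=-2\mathcal E,\qquad\mathcal E'=-2\|\theta_t\|^2 .$$
Both $\|\theta\|$ and $\mathcal E$ are continuous across the steps, because the domain expands. Also, $\|\theta(r_0/4)\|^2\leq p_{r_0/2}(0,0)$. Hence $\mathcal E(r_0/2)\leq C$, and $\|\theta_t(t_*)\|\leq C$ at some time $t_*\in(r_0/2,3r_0/4)$ interior to a step.

Within a step, $\theta_t$ evolves by the killed semigroup. Suppose that the height rises from $c$ to $c'$ at time $t'$. Green's formula gives, on the new step,
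$$\theta_t(t,x)=\int p^{c'}_{t-t'}(x,y)\,\theta_t(t'-,y)\,m(dy)-q(c)\,\theta_x(t',c-)\,p^{c'}_{t-t'}(x,c).$$
The last term is non-negative, as $\theta_x(t',c-)\leq0$. By induction over the steps, for $t\geq r_0$,
$$\theta_t(t,x)\geq-\int p_{t-t_*}(x,y)\,|\theta_t(t_*,y)|\,m(dy)\geq-C\sqrt{p_{2(t-t_*)}(x,x)}.$$
So $\theta_t\geq-C$ for $x\in[0,c'']$, where $c''\in(\bar c,\ell_+)$ is fixed.

It follows that $d(q\theta_x)\geq-C\,dm$ on $[0,c'']$, the kink at the barrier being convex. Thus $\theta(t,\cdot)$ plus a fixed Lipschitz function is convex in the natural scale. Since $0\leq\theta\leq p_t(0,\cdot)\leq C$ there, $\theta(t,\cdot)$ is uniformly Lipschitz on $[x_0,\bar c]$.
\end{proof}

\end{document}
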